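# Loss of Lipschitz regularity in the Darcy limit of a box-constrained optimal control problem for Brinkman flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior regularity of the optimal control in a box-constrained tracking problem for the Brinkman equations, with constant coefficients, as the viscosity $\varepsilon$ tends to zero. In two dimensions, and for locally smooth data, the controls are locally log-Lipschitz uniformly in $\varepsilon$, and their local Lipschitz constants are $O(|\log\varepsilon|)$. The logarithm disappears where the data are irrotational. Both bounds are attained for a polynomial desired state on a square, and we compute the leading term of the resulting singularity. In three dimensions we prove a uniform interior Hölder estimate. We also construct continuous data, vanishing near a point, for which the Lipschitz constants near that point grow at least like a negative power of $\varepsilon$.

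## 1. Introduction

This work concerns the regularity of optimal controls for flow in a porous medium when the viscosity is small. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, let $f,y_\Omega\in L^2(\Omega)^d$, and let $\vartheta,\kappa,\varepsilon>0$ be constants. We minimize
$$\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\vartheta2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$
subject to the *Brinkman equations*
$$-\varepsilon\Delta y+\kappa y+\nabla p=f+u,\quad \operatorname{div}y=0\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,\tag{1.2}$$
and the componentwise constraints
$$a\le u\le b\quad\text{a.e. in }\Omega,\tag{1.3}$$
where $a,b\in\mathbb R^d$ and $a<b$. For $\varepsilon=0$ the boundary condition is replaced by $y\cdot n=0$, and (1.2) becomes Darcy's law. The optimal control is denoted by $\bar u_\varepsilon$.

This is one of the flow control problems for which Allendes, Otárola and Rankin [2] designed a posteriori error estimators. The constants through which they reduce the control error to the state, adjoint and control estimators remain bounded as $\varepsilon\to0$. One of their experiments combines a small $\varepsilon$ with $\kappa=1$ and $a=0$. This suggests asking whether the regularity of the control is equally robust. For fixed $\varepsilon>0$ and smooth data, $\bar u_\varepsilon$ is locally Lipschitz, and Lipschitz continuity underlies the classical a priori analysis of control constraints [14, 16]. Layers are to be expected at the walls. *Away from the walls, is $\bar u_\varepsilon$ Lipschitz uniformly in $\varepsilon$?*

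One might expect so. For smooth data, the limit control is smooth in $\Omega$ if (1.3) is dropped. If incompressibility is dropped instead, it is a Lipschitz function of the data, point by point. We show that the two constraints together produce interior singularities. Set
$$\theta=\vartheta\kappa^2,\qquad \delta=\sqrt{\varepsilon/\kappa},\qquad \gamma_\varepsilon=\operatorname{curl}(\kappa y_\Omega-\varepsilon\Delta y_\Omega-f).\tag{1.4}$$
Our results are the following.

* **Upper bounds** (Corollary 5.6). Consider an interior region where $\gamma_\varepsilon$ is bounded uniformly in $\varepsilon$. If $d=2$, then for small $\varepsilon$ and nearby points
$$|\bar u_\varepsilon(x)-\bar u_\varepsilon(x')|\le C|x-x'|\Big(1+\|\gamma_\varepsilon\|_{L^\infty}\log\frac1{|x-x'|+\delta}\Big),$$
with $C$ independent of $\varepsilon$. If $d=3$, a uniform Hölder estimate holds.
* **The logarithm is sharp** (Theorem 6.2). Let $\Omega=(-1,1)^2$, $a=0$, $b=(1,1)$ and $f=0$. For all $\kappa,\vartheta>0$ there is a polynomial $y_\Omega$ such that $\bar u_0$ has an interior singularity of type $r\log(1/r)$. Near it, $\|\nabla\bar u_\varepsilon\|_{L^\infty}$ is of exact order $\log(1/\varepsilon)$.
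* **The planar estimate fails for $d=3$** (Theorem 7.2). Let $a=0$ and $b=(1,1,1)$. For all $\kappa,\vartheta>0$ there are continuous data, vanishing near a point, such that $\bar u_0$ has a singularity $r^\beta$ with $0<\beta<1$ at that point.

The two dimensional example uses a reflection symmetry, and we do not claim that its behavior is generic. For $d=3$ we do not identify the optimal Hölder exponent.

Section 2 fixes the notation, and section 3 derives a local equation for the adjoint velocity. In section 4 we compare that equation with its Darcy limit and discuss related work. Section 5 contains the regularity theory. The examples are constructed in sections 6 and 7.

## 2. Preliminaries

### 2.1. Notation

We write $B_r(x)$ for open balls, and $B_r$ when the center is the origin or is clear from the context. The norm of $L^2(D)$ is $\|\cdot\|_D$ and its inner product is $(\cdot,\cdot)$. Let $V_0$ be the space of solenoidal fields in $H_0^1(\Omega)^d$. Let $H(D)$ be the orthogonal complement of the gradients in $L^2(D)^d$, and let $P$ be the orthogonal projection onto $H=H(\Omega)$.

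For $d=2$ we set $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$ and $\mathbf{curl}\,\psi=(\partial_2\psi,-\partial_1\psi)$. We identify $\mathbb R^2$ with $\mathbb C$ and write $x^*=(x_1,-x_2)$ for the complex conjugate.

Oscillations are measured by the seminorm
$$[v]_r=\frac1r\min_{c}\Big(\frac1{|B_r|}\int_{B_r}|v-c|^2\Big)^{1/2}.$$
It satisfies $[v]_{\rho r}\le\rho^{-1-d/2}[v]_r$ for $\rho\le1$. Moreover, $2r^2[v]_r^2$ is the mean of $|v(x)-v(x')|^2$ over $B_r\times B_r$.

In sections 4, 5 and 6.1, the constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\theta$. Afterwards they may depend on the example, but never on $\varepsilon$.

### 2.2. Quasiregular maps

A planar map $X\in H^1_{\rm loc}$ is *$K$-quasiregular* if $|DX|^2\le K\det DX$ a.e.; constant maps are allowed. We use the following classical facts [6].

* **(Q1)** There is $\alpha_1=\alpha_1(K)>0$ such that $\|DX\|_{B_{1/2}}+\|X\|_{C^{0,\alpha_1}(B_{1/2})}\le C(K)\|X\|_{B_1}$.
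* **(Q2)** A nonconstant quasiregular map is a quasiconformal homeomorphism followed by a holomorphic function. Hence $DX\ne0$ a.e., $X$ is a local homeomorphism outside a discrete set, and its local index is positive at every point. Isolated singularities of bounded quasiregular maps are removable.
* **(Q3)** Quasiconformal homeomorphisms have quasiconformal inverses and preserve null sets. Composition with them preserves $H^1_{\rm loc}$ and obeys the chain rule.

## 3. The optimal control problem

Let $S_\varepsilon$ map the right hand side of (1.2) to the velocity, so that $S_0=\kappa^{-1}P$. These operators are self-adjoint in $L^2(\Omega)^d$ and have norm at most $\kappa^{-1}$. For every $\varepsilon\ge0$ there is a unique optimal control, characterized by [18]
$$\bar y_\varepsilon=S_\varepsilon(f+\bar u_\varepsilon),\qquad \bar w_\varepsilon=S_\varepsilon(\bar y_\varepsilon-y_\Omega),\qquad(\bar w_\varepsilon+\vartheta\bar u_\varepsilon,u-\bar u_\varepsilon)\ge0\tag{3.1}$$
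for all $u$ satisfying (1.3). The variational inequality is equivalent to
$$\bar u_\varepsilon=\Pi_{[a,b]}(z_\varepsilon),\qquad z_\varepsilon:=-\bar w_\varepsilon/\vartheta,$$
where $\Pi_{[a,b]}$ is the projection onto the box. By (1.3) and (3.1), $\|z_\varepsilon\|_\Omega$ is bounded independently of $\varepsilon$.

We take the curl of the state and adjoint equations and eliminate $\bar y_\varepsilon$. This gives, in the sense of distributions,
$$\operatorname{div}z_\varepsilon=0,\qquad\theta(1-\delta^2\Delta)^2\operatorname{curl}z_\varepsilon+\operatorname{curl}\Pi_{[a,b]}(z_\varepsilon)=\gamma_\varepsilon.\tag{3.2}$$
For $\varepsilon=0$, (3.1) says that $z_0$ is the unique solution of the strongly monotone problem
$$z_0\in H,\qquad P\big(\theta z_0+\Pi_{[a,b]}(z_0)\big)=P(\kappa y_\Omega-f).\tag{3.3}$$

**Lemma 3.1 (Darcy limit).** *For $v\in H$ let $D_\delta(v)=\inf_{v'\in V_0}(\|v-v'\|_\Omega+\delta\|\nabla v'\|_\Omega)$. Then*
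$$\vartheta\|\bar u_\varepsilon-\bar u_0\|_\Omega\le\kappa^{-1}D_\delta(\bar y_0)+D_\delta(\bar w_0).$$

*Proof.* Let $\tilde w=S_\varepsilon(S_\varepsilon(f+\bar u_0)-y_\Omega)$. Then $\bar w_\varepsilon-\tilde w=S_\varepsilon^2(\bar u_\varepsilon-\bar u_0)$, so adding the two variational inequalities gives
$$\vartheta\|\bar u_\varepsilon-\bar u_0\|_\Omega^2\le(\bar w_\varepsilon-\bar w_0,\bar u_0-\bar u_\varepsilon)\le(\tilde w-\bar w_0,\bar u_0-\bar u_\varepsilon).$$
Put $\mathcal R=\kappa S_\varepsilon$, which has norm at most one. Since $S_\varepsilon=\mathcal RS_0$,
$$\tilde w-\bar w_0=(\mathcal R\bar w_0-\bar w_0)+\kappa^{-1}\mathcal R(\mathcal R\bar y_0-\bar y_0).$$
Finally, $\mathcal Rv$ minimizes $\|v-v'\|_\Omega^2+\delta^2\|\nabla v'\|_\Omega^2$ over $V_0$, so $\|v-\mathcal Rv\|_\Omega\le D_\delta(v)$. ∎

## 4. The local problem

We need a class of equations that is invariant under rescaling. Let $\Pi(\xi)=(\Pi_1(\xi_1),\dots,\Pi_d(\xi_d))$, where each $\Pi_i$ is nondecreasing and $1$-Lipschitz, and set
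$$G(\xi)=\theta\xi+\Pi(\xi).$$
We fix Borel representatives $g_i$ of $G_i'$ with values in $[\theta,1+\theta]$.

A field $z\in L^2(B)^d$ is a *$\delta$-solution with source $\gamma\in L^\infty(B)$* in a ball $B$ if
$$\operatorname{div}z=0,\qquad\theta(1-\delta^2\Delta)^2\operatorname{curl}z+\operatorname{curl}\Pi(z)=\gamma\quad\text{in }B.\tag{4.1}$$
We write $\Gamma=\|\gamma\|_{L^\infty(B)}$. For $\delta=0$ the second equation reads $\operatorname{curl}G(z)=\gamma$. If in addition $\gamma=0$, we call $z$ a *free solution*.

For $\lambda,r>0$ and $c\in\mathbb R^d$, the field $(z(x_0+r\,\cdot)-c)/(\lambda r)$ is a $(\delta/r)$-solution with source $\gamma(x_0+r\,\cdot)/\lambda$. Its nonlinearity $(\Pi(c+\lambda r\,\cdot)-\Pi(c))/(\lambda r)$ belongs to the same class.

A free solution in $B_1$ has the form $z=G^{-1}(\nabla\varphi)$ with $\operatorname{div}G^{-1}(\nabla\varphi)=0$. Difference quotients and De Giorgi's theorem [11] show that $z\in H^1_{\rm loc}$, that $z$ is continuous, and that
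$$[z]_\rho\lesssim\rho^{\alpha_0-1}[z]_1\qquad(0<\rho\le1)\tag{4.2}$$
for some $\alpha_0=\alpha_0(\theta)\in(0,1)$. For $d=2$, difference quotients of the stream function show that every $0$-solution belongs to $H^1_{\rm loc}$.

**Lemma 4.1 (comparison with free solutions).** *Let $z$ be a $\delta$-solution in $B_2$ with $0\le\delta\le1$. If $\delta>0$, then*
$$\delta^k\|\nabla z\|_{H^k(B_1)}\lesssim[z]_2+\Gamma,\qquad k=0,\dots,4.\tag{4.3}$$
*In all cases there is a free solution $\hat z$ in $B_1$ with*
$$\|z-\hat z\|_{B_1}\lesssim\delta[z]_2+\Gamma.\tag{4.4}$$

*Proof.* We may assume that $z$ has mean zero and that $\Pi(0)=0$. The proof has three steps, and $\delta>0$ in the first two.

*Step 1.* We derive an energy estimate. Elliptic regularity gives $z\in H^5_{\rm loc}$. For a cutoff function $\chi$, a field $v\in H^1_{\rm loc}$ and a solenoidal field $v'\in H^2_{\rm loc}$, integration by parts yields
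$$(\operatorname{curl}v,\chi^2\operatorname{curl}v')=(\nabla v,\chi^2\nabla v')+2\sum_{i,j}\int\chi\,\partial_j\chi\,v_i\,\partial_iv'_j.\tag{4.5}$$
Let $1\le r<r'\le15/8$ and $t=r'-r$, and let $\chi$ be a standard cutoff between $B_r$ and $B_{r'}$. Put $\omega=\operatorname{curl}z$. Testing (4.1) with $\chi^2\omega$ gives
$$\theta\sum_{k=0}^2\binom2k\delta^{2k}\big(\nabla^k\omega,\nabla^k(\chi^2\omega)\big)+(\operatorname{curl}\Pi(z),\chi^2\omega)=(\gamma,\chi^2\omega).$$
We apply (4.5) with $v=v'$ a derivative of $z$ of order at most two, and also with $(v,v')=(\Pi(z),z)$. Note that $\nabla\Pi(z):\nabla z\ge0$ and $|\Pi(z)|\le|z|$. With $\mathcal N(r)^2=\sum_{k=0}^2\delta^{2k}\|\nabla^{k+1}z\|_{B_r}^2$, we obtain
$$\mathcal N(r)^2\lesssim\mathcal N(r')\Big(\Gamma+\sum_{k=0}^2\delta^k\sum_{j=1}^{k+1}t^{-j}\|\nabla^{k+1-j}z\|_{B_{r'}}\Big).$$
By interpolation, for every $\eta>0$,
$$t^{-j}\|\nabla^{k+1-j}z\|_{B_{r'}}\le\eta\|\nabla^{k+1}z\|_{B_{r'}}+C_\eta t^{-k-1}\|z\|_{B_2}.$$
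Hence $\mathcal N(r)\le\frac12\mathcal N(r')+C(\Gamma+t^{-3}\|z\|_{B_2})$. The standard absorption lemma [11, Lemma 6.1] gives $\mathcal N(7/4)\lesssim[z]_2+\Gamma$.

*Step 2.* We prove (4.3). By Step 1, the right hand side of
$$\theta\delta^4\Delta^2\omega=\gamma-\operatorname{curl}\Pi(z)-\theta\omega+2\theta\delta^2\Delta\omega$$
has norm $\lesssim[z]_2+\Gamma$ in $L^2(B_{7/4})$. Interior estimates for $\Delta^2$, and then for $-\Delta z=\mathbf{curl}\,\omega$, give (4.3) for $k=4$. The case $k=0$ is contained in Step 1, and the remaining cases follow by interpolation.

*Step 3.* We construct $\hat z$. By (4.3), the field $F=\theta(\delta^4\Delta^2z-2\delta^2\Delta z)$ satisfies $\|F\|_{B_1}\lesssim\delta([z]_2+\Gamma)$; it vanishes if $\delta=0$. The Poincaré lemma provides $F'$ with $\operatorname{curl}F'=\gamma$ and $\|F'\|_{B_1}\lesssim\Gamma$. Then $G(z)+F-F'$ is a gradient in $B_1$.

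By strong monotonicity there is $\hat z\in z+H(B_1)$ with $G(\hat z)\perp H(B_1)$. This is a free solution, and
$$\theta\|z-\hat z\|_{B_1}^2\le(G(z)-G(\hat z),z-\hat z)=(F'-F,z-\hat z).$$
This proves (4.4). ∎

We pause to place (4.1) in the literature. On the control side, the analyses in [14, 16] concern a fixed elliptic operator, and [1] treats bilinear control of the Stokes–Brinkman system. Estimates for the state equation that are uniform in the Darcy limit can be found in [13]. We know of no uniform pointwise regularity theory for (1.1)–(1.3).

For $d=2$ and $\delta=0$, the stream function solves an *orthotropic* equation
$$\partial_1A_1(\partial_1\psi)+\partial_2A_2(\partial_2\psi)=-\gamma,$$
where the $A_i$ are increasing and bi-Lipschitz but not $C^1$. Three lines of work are close to this.

* For general uniformly elliptic equations $\operatorname{div}A(\nabla\psi)=0$ in the plane, Astala, Clop, Faraco, Jääskeläinen and Koski [5] improve the classical Hölder exponent of $\nabla\psi$. Their exponent is below one, and they show that $\nabla\psi$ need not be Lipschitz.
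* A single kink in one $A_i$ leads to a two-phase anisotropic problem of the type for which Caffarelli, De Silva and Savin [9] prove planar Lipschitz estimates. Our singularities occur where the free boundaries of different components meet.
* Gradient regularity for degenerate orthotropic equations in the plane is studied in [8, 19, 20].

For the equation above we obtain $\psi\in C^{1,1}_{\rm loc}$ if $\gamma=0$, and a locally log-Lipschitz gradient if $\gamma$ is bounded. We also show that $C^{1,1}$ regularity can fail for polynomial $\gamma$. These statements appear to be new.

Several tools are borrowed. Lemma 5.2 differentiates in the hodograph plane in the manner of Bers and Gelbart [7], and it uses the Bernstein–Talenti solvability argument [17]. The use of a whole family of quasiregular perturbations in Lemma 5.1 is in the spirit of [10]. The iteration down to the scale $\delta$ follows the large-scale regularity method of [4]; see [15] for linear singular perturbations. Logarithmic growth at a cross is known for the unstable obstacle problem [3], where it is driven by a discontinuous right hand side.

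## 5. Regularity analysis

### 5.1. Free solutions in the plane

Let $d=2$. For $m\in\mathbb R^2$ define
$$T_m(\xi)=\begin{pmatrix}m_1\xi_1+m_2G_2(\xi_2)\\ m_2G_1(\xi_1)-m_1\xi_2\end{pmatrix},\qquad \mathsf N(m)=DT_m=\begin{pmatrix}m_1&m_2g_2\\ m_2g_1&-m_1\end{pmatrix}.$$
Both are linear in $m$. For any numbers $g_i\in[\theta,1+\theta]$,
$$-\det\mathsf N(m)=m_1^2+g_1g_2m_2^2\simeq|\mathsf N(m)|^2\simeq|m|^2,\qquad\mathsf N(m)^2=-\det\mathsf N(m)\,I.$$
Replacing the $g_i$ by difference quotients of the $G_i$, we find that
$$|T_m(\xi)-T_m(\xi')|\simeq|m||\xi-\xi'|.\tag{5.1}$$

By the chain rule, a field $z\in H^1$ is a free solution exactly when $Dz(x)$ has the form $\mathsf N(m(x))$ a.e., with $g_i=g_i(z_i(x))$. In particular $z^*$ is quasiregular. Wherever $Dz\ne0$ we can define $\zeta(x)\in\mathbb R^2$ by
$$(Dz)^{-1}=\mathsf N(\zeta),\qquad\text{so that}\quad|\zeta||Dz|\simeq1.\tag{5.2}$$

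**Lemma 5.1 (Lipschitz continuity).** *Let $z$ be a free solution in $B_1$. For all $m\in\mathbb R^2$ and $s\in\mathbb R$, the map $T_m(z)-sx$ is $K$-quasiregular, with $K=K(\theta)$. Moreover, $z$ is locally Lipschitz.*

*Proof.* Where $Dz=0$, the derivative of this map is $-sI$. Elsewhere,
$$D(T_m(z)-sx)=\mathsf N(m-s\zeta)\,Dz.\tag{5.3}$$
This is either zero or a product of two matrices with negative determinant and bounded distortion. The first assertion follows.

Let $x',x''\in B_{1/2}$ with $z(x')\neq z(x'')$. By (5.1), the linear map $m\mapsto T_m(z(x'))-T_m(z(x''))$ is invertible. Choose the $m$ that is mapped to $x'-x''$. Then
$$|m|\simeq\frac{|x'-x''|}{|z(x')-z(x'')|}.$$
The quasiregular map $Y(x)=x-T_m(z(x))+T_m(z(x'))$ takes the value $x'$ at both $x'$ and $x''$.

If $|Y(x)-x|<1/4$ on $\partial B_{3/4}$, then $\deg(Y,B_{3/4},x')=1$, which contradicts (Q2). Hence $|m|\operatorname{osc}_{B_{3/4}}z\gtrsim1$, that is,
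$$|z(x')-z(x'')|\lesssim|x'-x''|\operatorname{osc}_{B_{3/4}}z.$$
By rescaling, the same argument applies in every ball contained in $B_1$. ∎

The matrix $Dz$ may jump across the free boundaries. The next lemma provides a continuous substitute for it.

**Lemma 5.2 (a quasiregular derivative).** *Let $z$ be a free solution in $B_1$. There is a $K(\theta)$-quasiregular map $h:B_1\to\mathbb C$ such that, for all $|m|=1$ and $s\ge0$,*
$$|D(T_m(z)-sx)|\simeq|h-sm^*|\quad\text{a.e.}\tag{5.4}$$

*Proof.* If $z$ is constant, take $h=0$. Otherwise $Dz\ne0$ a.e., and we let $h=1/\zeta$ be the complex reciprocal. Then (5.4) follows from (5.2) and (5.3), because $|m-s\zeta||h|=|h-sm^*|$. We prove quasiregularity in three steps.

*Step 1.* We pass to the hodograph plane. Outside a discrete set $Z$, the map $z$ has local inverses $x(\xi)\in H^1_{\rm loc}$. Their derivative is $\mathsf N(\tilde\zeta)$, where $\tilde\zeta(\xi)=\zeta(x(\xi))$ belongs to $L^2_{\rm loc}$ and now $g_i=g_i(\xi_i)$. The rows of this matrix are gradients, so
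$$\partial_2\tilde\zeta_1=\partial_1(g_2\tilde\zeta_2),\qquad\partial_1\tilde\zeta_1=-\partial_2(g_1\tilde\zeta_2).\tag{5.5}$$
It follows that $\int\tilde\zeta_2\,\mathcal L\phi=0$ for compactly supported $\phi\in H^2$, where
$$\mathcal L\phi=g_2\partial_{11}\phi+g_1\partial_{22}\phi=\partial_1(g_2\partial_1\phi)+\partial_2(g_1\partial_2\phi).$$
The two expressions agree because $g_i$ depends only on $\xi_i$.

*Step 2.* We show that $\tilde\zeta\in H^1_{\rm loc}$. Let $v=\chi\tilde\zeta_2$, with $\chi$ a cutoff function, and let $\hat g=(g_1+g_2)/2$. For $\phi\in H^2(\mathbb R^2)$,
$$\int v\,\mathcal L\phi=\int\tilde\zeta_2\big(\chi\mathcal L\phi-\mathcal L(\chi\phi)\big),$$
and the right hand side is bounded by a multiple of $\|\phi\|_{H^1}$. The Lax–Milgram lemma therefore gives $v'\in H^1(\mathbb R^2)$ such that $v-v'$ is orthogonal to $(\hat g-\mathcal L)H^2(\mathbb R^2)$. Now
$$\hat g-\mathcal L=\hat g\big(1-\Delta-k(\partial_{11}-\partial_{22})\big),\qquad k=\frac{g_2-g_1}{g_1+g_2},\qquad\sup|k|<1.$$
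By Plancherel's theorem, $(\partial_{11}-\partial_{22})(1-\Delta)^{-1}$ has norm at most one in $L^2$. A Neumann series shows that $\hat g-\mathcal L$ maps $H^2$ onto $L^2$, and so $v=v'$. Thus $\tilde\zeta_2\in H^1_{\rm loc}$, and (5.5) gives $\tilde\zeta_1\in H^1_{\rm loc}$.

*Step 3.* We return to the physical plane. By (5.5),
$$-\det D\tilde\zeta=g_2(\partial_1\tilde\zeta_2)^2+g_1(\partial_2\tilde\zeta_2)^2\simeq|D\tilde\zeta|^2.$$
Both $\tilde\zeta$ and $z$ reverse orientation, so $\zeta=\tilde\zeta\circ z$ is $K(\theta)$-quasiregular in $B_1\setminus Z$. By Lemma 5.1, $|h|\simeq|Dz|$ is locally bounded in $B_1$. Hence $\zeta$ has no zeros, $h$ is quasiregular in $B_1\setminus Z$, and the points of $Z$ are removable. ∎

The role that affine functions play in Schauder theory is played here by the fields for which $T_m(z)-sx$ is constant. For any $z\in L^2(B_r)^2$ we accordingly define the *excess*
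$$E(z;r)=\min\{[T_m(z)-sx]_r:\ |m|=1,\ s\ge0\}.$$
We denote by $s(r)$ the value of $s$ at a minimizer, and write $E(r)$ when $z$ is understood.

**Proposition 5.3 (excess decay).** *There is $\alpha_1=\alpha_1(\theta)>0$ such that every free solution in $B_1$ satisfies $E(\rho)\lesssim\rho^{\alpha_1}E(1)$ for $\rho\le1/4$.*

*Proof.* Let $(m,s)$ be a minimizer for $E(1)$. Lemma 5.1, (Q1) and (5.4) give $\|h-sm^*\|_{B_{1/2}}\lesssim E(1)$. Applying (Q1) to $h-sm^*$, we obtain
$$|h(x)-h(0)|\lesssim|x|^{\alpha_1}E(1)\quad\text{in }B_{1/4}.$$
Write $h(0)=s'(m')^*$ with $|m'|=1$ and $s'\ge0$. Then (5.4) and the Poincaré inequality give $[T_{m'}(z)-s'x]_\rho\lesssim\rho^{\alpha_1}E(1)$. ∎

**Lemma 5.4 (comparison of slopes).** *For $z\in L^2(B_r)^2$ and $0<\rho<1$,*
$$[z]_r\simeq s(r)+E(r),\qquad|s(\rho r)-s(r)|\lesssim\rho^{-2}E(r).$$

*Proof.* By (5.1), $[T_m(z)]_r\simeq|m|[z]_r$. Taking $s=0$ shows that $E(r)\lesssim[z]_r$. Since $[x]_r=1/\sqrt2$, the first claim follows from the triangle inequality.

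Let $(m,s)$ and $(m',s')$ be minimizers for the radii $r$ and $\rho r$. On $B_{\rho r}$, both residuals have seminorm at most $e=\rho^{-2}E(r)$. Hence $s+s'\lesssim[z]_{\rho r}+e$. We have $|s-s'|\le|s'm-sm'|$ and
$$T_{s'm-sm'}(z)=s'(T_m(z)-sx)-s(T_{m'}(z)-s'x).$$
Therefore $|s-s'|[z]_{\rho r}\lesssim([z]_{\rho r}+e)e$. This proves the second claim if $[z]_{\rho r}>e$. Otherwise $s+s'\lesssim e$, and the claim follows again. ∎

### 5.2. Estimates that are uniform in the viscosity

**Theorem 5.5 (interior regularity).** *Let $z$ be a $\delta$-solution in $B_{4R}$, with $0\le\delta\le R$. There is $\alpha=\alpha(\theta)\in(0,1)$ such that, for distinct $x,x'\in B_R$,*
$$|z(x)-z(x')|\lesssim|x-x'|\,\Lambda(|x-x'|+\delta),\tag{5.6}$$
*where*
$$\Lambda(t)=\begin{cases}[z]_{4R}+\Gamma\log(4R/t),&d=2,\\ ([z]_{4R}+\Gamma)(R/t)^{1-\alpha},&d=3.\end{cases}$$

*Proof.* We use balls centered at an arbitrary point of $B_R$. In the first three steps we show that
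$$[z]_r\lesssim\Lambda(r+\delta)\qquad\text{for }0<r\le2R.\tag{5.7}$$

*Step 1.* Let $d=2$ and $r\ge2\delta$. After rescaling, Lemma 4.1 provides a free solution $\hat z$ in $B_{r/2}$ with
$$r^{-1-d/2}\|z-\hat z\|_{B_{r/2}}\lesssim\frac\delta r[z]_r+\Gamma.\tag{5.8}$$
By (5.1), $|E(z;t)-E(\hat z;t)|\lesssim t^{-2}\|z-\hat z\|_{B_t}$ for $t\le r/2$. Proposition 5.3 then gives, for $\rho\le1/8$,
$$E(\rho r)\le C\rho^{\alpha_1}E(r)+C_\rho\Big(\frac\delta r[z]_r+\Gamma\Big).\tag{5.9}$$
Fix $\rho$ so that $C\rho^{\alpha_1}\le1/2$, and let $r_k=2R\rho^k$. By Lemma 5.4, $s(r_{k+1})\le s(r_k)+C_1E(r_k)$ for some $C_1\ge1$. The quantity $Y_k=s(r_k)+2C_1E(r_k)$ is comparable to $[z]_{r_k}$, and
$$Y_{k+1}\le(1+C\delta/r_k)Y_k+C\Gamma\qquad\text{whenever }r_k\ge2\delta.$$
The sum of $\delta/r_k$ over these $k$ is at most one. Hence $Y_k\lesssim Y_0+k\Gamma$, which proves (5.7) for $r\ge2\delta$.

*Step 2.* Let $d=3$ and $r\ge2\delta$, and put $\alpha=\alpha_0/2$. For a small fixed $\rho$, (4.2) and (5.8) give
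$$[z]_{\rho r}\le\rho^{\alpha-1}[z]_r+C\Big(\frac\delta r[z]_r+\Gamma\Big).$$
Thus $Y_k=\rho^{(1-\alpha)k}[z]_{r_k}$ satisfies $Y_{k+1}\le(1+C\delta/r_k)Y_k+C\rho^{(1-\alpha)k}\Gamma$. It follows that $Y_k\lesssim Y_0+\Gamma$, which is again (5.7).

*Step 3.* Let $r<2\delta$. We rescale $B_{2\delta}$ to $B_2$ and use (4.3) with the embedding $H^4\subset L^\infty$. This gives $\|\nabla z\|_{L^\infty(B_\delta)}\lesssim[z]_{2\delta}+\Gamma$. Hence $[z]_r\lesssim[z]_{2\delta}+\Gamma\lesssim\Lambda(r+\delta)$.

*Step 4.* We conclude by Campanato's argument. Let $x,x'$ be Lebesgue points and let $t=|x-x'|$. By (5.7), $z(x)$ differs from the mean of $z$ over $B_t(x)$ by at most
$$C\sum_{j\ge0}2^{-j}t\,\Lambda\big(2^{-j}(t+\delta)\big)\lesssim t\,\Lambda(t+\delta).$$
The same holds at $x'$. The difference of the two means obeys the same bound, since the balls overlap in a fixed fraction of their volume. ∎

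For $d=2$ and $\delta=0$, iterating (5.9) also shows that every $0$-solution in $B_{r_0}$ satisfies
$$E(r)\lesssim E(r_0)+\Gamma\qquad(0<r\le r_0).\tag{5.10}$$

**Corollary 5.6 (regularity of the optimal control).** *Let $B_{4R}\subset\Omega$, $0\le\varepsilon\le\kappa R^2$ and $\Gamma=\|\gamma_\varepsilon\|_{L^\infty(B_{4R})}<\infty$. Then $\bar u_\varepsilon$ satisfies (5.6) in $B_R$, with $[z]_{4R}$ replaced by a constant independent of $\varepsilon$. In particular, if $d=2$ and $\operatorname{curl}f=\operatorname{curl}y_\Omega=0$ in $B_{4R}$, these controls are uniformly Lipschitz in $B_R$.*

*Proof.* By (3.2), Theorem 5.5 applies to $z_\varepsilon$, which is bounded in $L^2(\Omega)^d$ uniformly in $\varepsilon$. The projection $\Pi_{[a,b]}$ is $1$-Lipschitz. ∎

## 6. A two dimensional example

### 6.1. Growth at a symmetric stagnation point

In this subsection $\Pi(\xi)=(\xi_1^+,\xi_2^+)$, where $t^+=\max\{t,0\}$. The slopes of $G_1=G_2$ are then $g_-=\theta$ and $g_+=1+\theta$.

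Let $\sigma x=(-x_2,-x_1)$, and call $z$ *symmetric* if $z_1\circ\sigma=z_2$. The stagnation point flows $tx^*$ are symmetric free solutions. We show that a small source makes their strength $t$ drift from one scale to the next.

**Proposition 6.1 (logarithmic growth).** *There is $\eta_0=\eta_0(\theta)>0$ with the following property. Let $z$ be a symmetric $0$-solution in $B_2$ with $z(0)=0$ and continuous source $\gamma$. Assume that*
$$-\eta_0\le\gamma(0)<0,\qquad\sup_{B_2}|\gamma/\gamma(0)-1|\le\eta_0,\qquad\sup_{B_2}|z-x^*|\le\eta_0.$$
*Then, as $x\to0$,*
$$z(x)=c_\theta|\gamma(0)|\log\frac1{|x|}\,\big(x^*+o(|x|)\big),\qquad c_\theta=\frac2\pi\Big(\frac1{\sqrt\theta}-\frac1{\sqrt{1+\theta}}\Big)^2.$$

*Proof.* Let $A(r)=\sqrt2\,[z]_{2r}$, so that $A=|t|$ for the field $tx^*$. The proof has three steps.

*Step 1.* We show that a small relative excess implies flatness. The claim is that for every $\mu>0$ there is $\eta(\mu)>0$ such that every symmetric $0$-solution in $B_{2r}$ with $z(0)=0$ and $E(2r)+\Gamma<\eta(\mu)A(r)$ satisfies
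$$\sup_{B_r}|z-tx^*|\le\mu|t|r\quad\text{for one of the values }t=\pm A(r).\tag{6.1}$$

Since $\Pi$ is positively homogeneous, we may take $r=A(r)=1$. Suppose that $z_n$ are counterexamples with $E(z_n;2)+\Gamma_n\to0$. By Theorem 5.5 and $z_n(0)=0$, they are bounded in $L^2(B_2)$, and a subsequence converges locally uniformly to a symmetric field $v$.

The minimizers $(m_n,s_n)$ are bounded by Lemma 5.4, and we may assume that they converge to $(m,s)$. Then $T_m(z_n)\to sx+c$ in $L^2(B_2)$ for some constant $c$. By (5.1), $z_n\to v$ in $L^2(B_2)$, so $\sqrt2[v]_2=1$. Since $v(0)=0$, we have $T_m(v)=sx$.

Add the first component of this identity at $\sigma x$ to its second component at $x$. The result is $2m_2G_1(v_1)=0$. By symmetry $v_1\not\equiv0$, so $m_2=0$. Thus $v=\pm x^*$, which is a contradiction.

*Step 2.* We derive a flux identity. For $\xi\ne0$ let
$$Q(\xi)=\xi\cdot G(\xi),\qquad\Phi(\xi)=\frac{\xi^*}{Q(\xi)},\qquad\Psi(\xi)=-\frac{2\xi_1\xi_2}{Q(\xi)^2}.$$
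Since $\nabla Q=2G$, the field $\Phi$ is $C^1$, and
$$\partial_1\Phi_1=\partial_2\Phi_2,\qquad\partial_2\Phi_1=g_2\Psi,\qquad\partial_1\Phi_2=-g_1\Psi.$$
Consequently, on the open set where $z\neq0$,
$$\operatorname{div}\Phi(z)=(\partial_1\Phi_1)(z)\operatorname{div}z+\Psi(z)\operatorname{curl}G(z)=\gamma\,\Psi(z).$$
Let $I(r)=\int_{\partial B_r}\Phi(z)\cdot n$. Near any radius for which $z\ne0$ on $\partial B_r$, the function $I$ is $C^1$ and $I'(r)=\int_{\partial B_r}\gamma\Psi(z)$.

For $z=tx^*$ the integrals of $\Phi\cdot n$ and $\Psi$ can be computed quadrant by quadrant. With $q=g_1\cos^2\phi+g_2\sin^2\phi$ and constant $g_1,g_2$,
$$\int_0^{\pi/2}\frac{d\phi}{q}=\frac\pi{2\sqrt{g_1g_2}},\qquad\int_0^{\pi/2}\frac{2\cos\phi\sin\phi}{q^2}\,d\phi=\frac1{g_1g_2}.$$
Summing over the quadrants gives
$$\int_{\partial B_r}\Phi(tx^*)\cdot n=\frac{I_0}t,\qquad\int_{\partial B_r}\Psi(tx^*)=-\frac{I_1}{t^2r},$$
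where
$$I_0=\frac\pi2\big(g_-^{-1/2}+g_+^{-1/2}\big)^2,\qquad I_1=\big(g_-^{-1}-g_+^{-1}\big)^2,\qquad \frac{I_1}{I_0}=c_\theta.$$

The functions $\Phi$ and $\Psi$ are positively homogeneous and locally Lipschitz away from the origin. Hence, if (6.1) holds with $\mu$ small, the function $Y=I_0/I$ satisfies
$$Y(r)=t(1+O(\mu)),\qquad-rY'(r)=c_\theta|\gamma(0)|\Big(1+O\big(\mu+\sup_{B_r}|\gamma/\gamma(0)-1|\big)\Big).\tag{6.2}$$

*Step 3.* We continue to all scales. Fix $\mu$ so small that, for $\eta_0\le\mu$, both error terms in (6.2) are at most $1/4$ in modulus. By (5.10), $E(2r)+\Gamma\lesssim\eta_0$ for all $r\le1$. If $\eta_0$ is small, Step 1 therefore applies whenever $A(r)>1/4$. The hypotheses also give $A(1),Y(1)\ge3/4$.

Let $(r_1,1]$ be the maximal interval on which $A>1/4$. On this interval (6.2) gives $Y'<0$, and so $A\ge\frac45Y\ge\frac35$. Since $A$ is continuous, $r_1=0$. In particular $t>0$ for all $r\le1$.

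It now follows from (6.2) that $Y(r)\to\infty$ and $A(r)\to\infty$ as $r\to0$. The excess stays bounded, so Step 1 applies with $\mu\to0$. Integrating (6.2) gives $A(r)\sim Y(r)\sim c_\theta|\gamma(0)|\log(1/r)$, and (6.1) yields the assertion. ∎

### 6.2. A polynomial desired state

**Theorem 6.2 (sharpness of the logarithm).** *Let $\Omega=(-1,1)^2$, $a=(0,0)$, $b=(1,1)$, $f=0$ and $\kappa,\vartheta>0$. There are a polynomial field $y_\Omega$ and a point $x_0\in\Omega$ with $\operatorname{curl}y_\Omega(x_0)\neq0$ such that*
$$\bar u_0(x_0+x)=c_\theta\kappa|\operatorname{curl}y_\Omega(x_0)|\log\frac1{|x|}\,\Big(\big(x_1^+,(-x_2)^+\big)+o(|x|)\Big).\tag{6.3}$$
*For every ball $B$ with $x_0\in B\Subset\Omega$ and all sufficiently small $\varepsilon>0$,*
$$\|\nabla\bar u_\varepsilon\|_{L^\infty(B)}\simeq\log(1/\varepsilon).\tag{6.4}$$

*Proof.* Here $G=\theta\,\mathrm{id}+\Pi_{[a,b]}$. The proof has three steps.

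*Step 1.* We collect properties of the Darcy problem. On the square, $H=\mathbf{curl}\,H_0^1(\Omega)$, and (3.3) becomes
$$(G(\mathbf{curl}\,\psi),\mathbf{curl}\,\phi)=(\gamma,\phi)\qquad\forall\phi\in H_0^1(\Omega),$$
with $\gamma=\kappa\operatorname{curl}y_\Omega$. For any $\gamma\in L^2(\Omega)$, denote the solution by $z[\gamma]=\mathbf{curl}\,\psi$. It depends continuously on $\gamma$ in $L^2$. If $\gamma\circ\sigma=\gamma$, uniqueness gives $\psi\circ\sigma=\psi$, so $z[\gamma]$ is symmetric.

Moreover, $z[\gamma]\in H^1(\Omega)^2$. To see this, take Galerkin approximations $z^N=\mathbf{curl}\,\psi^N$ in the Dirichlet eigenbasis of the Laplacian, and test with $-\Delta\psi^N$. On each side of the square, the normal component of $G(z^N)$ and the tangential component of $\partial_nz^N$ vanish. Therefore
$$\theta\|\nabla z^N\|_\Omega^2\le(\nabla G(z^N),\nabla z^N)=(G(z^N),-\Delta z^N)=(\gamma,\operatorname{curl}z^N).$$
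This bounds $z^N$ in $H^1$, and $z^N\to z[\gamma]$ in $L^2$ by strong monotonicity.

*Step 2.* We choose the data. Let $\chi\in C_c^\infty(\Omega)$ be radial and equal to one in $B_{1/2}$. Put
$$z^\flat=\mathbf{curl}(\chi x_1x_2),\qquad\gamma^\flat=\operatorname{curl}G(z^\flat).$$
Then $\gamma^\flat$ is bounded and $\sigma$-invariant, and $z^\flat=z[\gamma^\flat]$. In $B_{1/2}$ we have $z^\flat=x^*$ and $\gamma^\flat=0$.

Approximate $\gamma^\flat$ by continuous functions that vanish in $B_{1/2}$, subtract $1/n$, apply the Weierstrass theorem, and symmetrize. This produces $\sigma$-invariant polynomials $\gamma^{(n)}$ with
$$\gamma^{(n)}\to\gamma^\flat\ \text{ in }L^2(\Omega),\qquad|\gamma^{(n)}+1/n|\le n^{-2}\ \text{ in }B_{1/2}.$$
By Step 1 and Theorem 5.5, $z^{(n)}=z[\gamma^{(n)}]$ converges to $x^*$ locally uniformly in $B_{1/2}$.

On the line $x_2=-x_1$, which is fixed by $\sigma$, the two components of $z^{(n)}$ coincide and converge to $x_1$. Hence $z^{(n)}$ has a zero $x^{(n)}$ on this line, with $x^{(n)}\to0$. For large $n$ the upper bound $b$ is inactive in $B_{1/4}$, and $10z^{(n)}(x^{(n)}+x/10)$ satisfies the hypotheses of Proposition 6.1.

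Fix such an $n$, put $x_0=x^{(n)}$, and take a polynomial $y_\Omega$ with $\kappa\operatorname{curl}y_\Omega=\gamma^{(n)}$. This proves (6.3).

*Step 3.* We pass to positive viscosity. The fields $\bar w_0=-\vartheta z^{(n)}$ and $\bar y_0=\kappa\bar w_0+Py_\Omega$ both have the form $\mathbf{curl}\,\psi$ with $\psi\in H^2\cap H_0^1$. On the boundary strip of width $\delta$, the $L^2$ norms of $\nabla\psi$ and $\psi$ are $O(\delta^{1/2})$ and $O(\delta^{3/2})$. Cutting off $\psi$ in this strip shows that $D_\delta(\mathbf{curl}\,\psi)\lesssim\delta^{1/2}$. By Lemma 3.1,
$$\|\bar u_\varepsilon-\bar u_0\|_\Omega\lesssim\delta^{1/2}.$$
For small balls centered at $x_0$, (6.3) gives $[\bar u_0]_r\ge c\log(1/r)$. Thus
$$\|\nabla\bar u_\varepsilon\|_{L^\infty(B)}\ge[\bar u_\varepsilon]_r\ge c\log(1/r)-C\delta^{1/2}r^{-2}.$$
The choice $r=\delta^{1/4}$ proves the lower bound in (6.4). The upper bound follows from Corollary 5.6. ∎

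This has a consequence for the piecewise constant controls used in [2]: whatever the scheme, they cannot converge with first order in the interior maximum norm uniformly in $\varepsilon$.

**Corollary 6.3 (piecewise constant controls).** *In the setting of Theorem 6.2, let $\mathcal T_h$ be a shape regular, quasi-uniform family of triangulations with maximal diameter $h$. For small $\varepsilon_0$ and $h$,*
$$\sup_{0<\varepsilon\le\varepsilon_0}\ \inf_{u_h\in\mathbb P_0(\mathcal T_h)^2}\|\bar u_\varepsilon-u_h\|_{L^\infty(B)}\simeq h\log(1/h).$$

*Proof.* The upper bound follows from Corollary 5.6. By (6.3), the first component of $\bar u_0$ oscillates by at least $ch\log(1/h)$ on an element containing $x_0+(2h,0)$. The controls $\bar u_\varepsilon$ are locally equicontinuous and converge to $\bar u_0$ in $L^2$, hence locally uniformly. This gives the lower bound. ∎

## 7. A three dimensional example

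Lemma 5.1 has no counterpart in three dimensions.

**Proposition 7.1 (a singular free solution).** *Let $d=3$, $\Pi_i(t)=t^+$ and $\theta>0$. There is a nonzero continuous free solution $z\in H^1_{\rm loc}(\mathbb R^3)^3$ that is positively homogeneous of some degree $\beta=\beta(\theta)\in(0,1)$, and for which $\Pi(z)\not\equiv0$.*

*Proof.* We look for $z=G^{-1}(\nabla\varphi)$ with $\varphi$ constant in the direction $(1,1,1)$. We construct the inverse of the planar map $\nabla\varphi$, in three steps.

*Step 1.* We solve the hodograph equation in sectors. Identify the plane $\xi_1+\xi_2+\xi_3=0$ with $\mathbb R^2$ so that $\xi_i=\sqrt{2/3}\,\xi\cdot e_i$, where the unit vectors $e_i$ have angles $0$, $2\pi/3$ and $4\pi/3$. The equation $\operatorname{div}z=0$ becomes
$$\operatorname{tr}\big(\mathsf A(\nabla\varphi)D^2\varphi\big)=0,\qquad\mathsf A(\xi)=\sum_{i=1}^3\frac{e_i\otimes e_i}{g_i(\xi_i)}.$$
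The two values of $1/g_i$, for $\xi_i>0$ and $\xi_i<0$, are proportional to
$$p=\frac\theta{1+2\theta},\qquad q=\frac{1+\theta}{1+2\theta}.$$
Note that $p+q=1$ and $0<pq<1/4$.

The matrix $\mathsf A$ is constant on each of the six sectors $\Sigma_j$ of opening $\pi/3$ whose bisectors have angles $j\pi/3$. On $\Sigma_j$ we use positively oriented orthonormal coordinates $(\xi',\xi'')$, with the first axis along the bisector. In this frame $\mathsf A$ is a positive multiple of $\operatorname{diag}(1,k_j^2)$, where
$$k_j^2=\frac{3q}{1+p}\quad(j\text{ even}),\qquad k_j^2=\frac{3p}{1+q}\quad(j\text{ odd}).$$
For $\nu>0$ and $c_j\in\mathbb C\setminus\{0\}$ define, in the same frame,
$$X=(\operatorname{Re}F,-k_j\operatorname{Im}F),\qquad F=c_j(\xi'+ik_j\xi'')^\nu.$$
The Cauchy–Riemann equations give
$$DX=DX^{\mathsf T},\qquad\det DX<0,\qquad\operatorname{tr}\big(\mathsf A(DX)^{-1}\big)=0.\tag{7.1}$$

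Let $\mathsf R(\phi)$ be the counterclockwise rotation by $\phi$. Along the unit circle, the value of $X$ on entering $\Sigma_j$ is carried to its value on leaving $\Sigma_j$ by
$$U_j=\operatorname{diag}(1,k_j)\,\mathsf R(-2\nu\phi_j)\operatorname{diag}(1,k_j)^{-1},\qquad\phi_j=\arctan(k_j/\sqrt3).$$
Passing to the next frame multiplies this value by $\mathsf R(-\pi/3)$. We take $c_0=1$ and determine $c_1,\dots,c_5$ by continuity. The map $X$ then closes up continuously if $W^3=I$, where
$$W=\mathsf R(-\pi/3)\,U_1\,\mathsf R(-\pi/3)\,U_0\in SL_2(\mathbb R).$$

*Step 2.* We choose $\nu$. The matrix $W$ acts on the circle of directions. Lift this action continuously in $\nu$, starting from a clockwise turn by $2\pi/3$ at $\nu=0$. Let $\tau(\nu)$ be the rotation number of the lift, measured as a clockwise angle.

The function $\tau$ is continuous [12, section 11.1]. If $|\operatorname{tr}W|\ge2$, then $W$ has a real eigenvector and $\tau\in\pi\mathbb Z$. Otherwise $W$ is conjugate to $\mathsf R(-\tau)$. Each $U_j$ turns every vector clockwise by an angle within $\pi$ of $2\nu\phi_j$, so $\tau(\nu)\to\infty$ as $\nu\to\infty$.

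For $\nu=1$ we have $0<2\phi_j<\pi$. Each $U_j$ then turns vectors clockwise by an angle in $(0,\pi)$, so $2\pi/3\le\tau(1)\le8\pi/3$. A direct computation gives
$$U_0=\begin{pmatrix}p&\frac{1+p}{\sqrt3}\\-\sqrt3q&p\end{pmatrix},\qquad\mathsf R(-\pi/3)U_0=\frac12\begin{pmatrix}4p-3&\frac{1+4p}{\sqrt3}\\-\sqrt3&-1\end{pmatrix},$$
and the same formulas hold for $U_1$ with $p$ and $q$ interchanged. Consequently
$$\operatorname{tr}W=4pq-2\in(-2,-1).$$
Thus $\cos\tau(1)<-1/2$, which forces $\tau(1)<4\pi/3$. By continuity, there is $\nu>1$ with $\tau(\nu)=4\pi/3$.

For this $\nu$ we have $W^3=I$. During one circuit of the origin, $X$ turns by $-4\pi$ relative to the frames, while the frames turn by $2\pi$. Hence $X$ has winding number $-1$.

*Step 3.* We invert $X$. By homogeneity and $\det DX<0$, the argument of $X$ is strictly decreasing along the unit circle. Therefore $X$ is a homeomorphism of the plane, and it is locally bi-Lipschitz away from the origin.

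Its inverse is positively homogeneous of degree $\beta=1/\nu$ and has derivative $O(|x|^{\beta-1})$, so it belongs to $H^1_{\rm loc}$. By (7.1), $X^{-1}=\nabla\varphi$ for a function $\varphi$ with $\operatorname{tr}(\mathsf A(\nabla\varphi)D^2\varphi)=0$ a.e. Extend $\varphi$ to $\mathbb R^3$ as a constant in the direction $(1,1,1)$. Then $z=G^{-1}(\nabla\varphi)$ is the required free solution. The components of $\nabla\varphi$ sum to zero, so $\Pi(z)\not\equiv0$. ∎

**Theorem 7.2 (algebraic growth).** *Let $d=3$, $x_0\in\Omega$, $a=(0,0,0)$, $b=(1,1,1)$, $y_\Omega=0$ and $\kappa,\vartheta>0$. There is $f\in C_c(\Omega)^3$, vanishing near $x_0$, such that $\bar u_0(x_0+x)$ agrees for small $x$ with a nonzero positively homogeneous field of degree $\beta=\beta(\theta)\in(0,1)$. For every ball $B$ with $x_0\in B\subset\Omega$ and all sufficiently small $\varepsilon>0$,*
$$\|\nabla\bar u_\varepsilon\|_{L^\infty(B)}\gtrsim\varepsilon^{-(1-\beta)/(3+2\beta)}.$$

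*Proof.* We may assume that $x_0=0$. Let $z=G^{-1}(\nabla\varphi)$ be the field from Proposition 7.1, and let $\chi\in C_c^\infty(\Omega)$ equal one near the origin. Since $z$ is solenoidal and homogeneous, $\operatorname{curl}(z\times x)=(\beta+2)z$. Hence
$$\tilde z=\frac{\operatorname{curl}(\chi\,z\times x)}{\beta+2}=\chi z+\frac{\nabla\chi\times(z\times x)}{\beta+2}$$
is a continuous, compactly supported element of $V_0$ that equals $z$ near the origin.

Set $f=\nabla(\chi\varphi)-\theta\tilde z-\Pi_{[a,b]}(\tilde z)$. This field is continuous and compactly supported. It vanishes near the origin, where the upper bound is inactive. By (3.3), $z_0=\tilde z$, which proves the first assertion.

Both $\bar w_0=-\vartheta\tilde z$ and $\bar y_0=\kappa\bar w_0$ belong to $V_0$. Lemma 3.1 therefore gives $\|\bar u_\varepsilon-\bar u_0\|_\Omega\lesssim\delta$. For small $r$ it follows that
$$\|\nabla\bar u_\varepsilon\|_{L^\infty(B)}\ge[\bar u_\varepsilon]_r\ge cr^{\beta-1}-C\delta r^{-5/2}.$$
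Choosing $r^{\beta+3/2}=2C\delta/c$ completes the proof. ∎

In this example $\gamma_\varepsilon=0$ near $x_0$. In two dimensions, by Corollary 5.6, that condition would make the controls uniformly Lipschitz near $x_0$.
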